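\documentclass[a4paper, reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb, hyperref}

\title{Why is the canonical solution map of an elimination problem smooth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\W}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\tspace}{\mathcal T}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\pd}[2]{\frac{\partial #1}{\partial #2}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{abstract}
Consider a smooth system $F(x,y,z)=c$ with input $x$, output $y$ in a Riemannian manifold, and latent variable $z$. Under constant-rank assumptions, Dewaele showed that the feasible output closest to a reference output is unique and smooth in $x$, provided that $x$ and $z$ stay near their reference values. He also characterised its derivative, whose norm is the condition number of $y$. We give a short, self-contained proof of the full theorem. One explicit change of variables removes both the equations and the latent variable. What remains is the unconstrained minimisation of a locally strictly convex function. The only tools are normal coordinates and the inverse and implicit function theorems.
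\end{abstract}

\maketitle

\section{Introduction}

The condition number of a smooth map between Riemannian manifolds is the operator norm of its derivative \cite{Rice}. To apply this to a system of equations with infinitely many solutions, one must first select a solution for each input. Dewaele and Vannieuwenhoven \cite{DV} select the solution of $F(x,y)=c$ that is closest to a reference solution $y_0$. Dewaele \cite{Dew} extends this to systems $F(x,y,z)=c$ in which $z$ has to exist but does not count towards the error. In both cases, the theory rests on a theorem saying that, under constant-rank assumptions, the selection is locally well-defined and smooth.

The only proof we know of the theorem with latent variables is spread over these two papers. First, a piece of the solution manifold is projected onto the variables $(x,y)$. The image is shown to be a manifold, and a geometric criterion shows that it is defined by a new constant-rank equation $\widetilde F(x,y)=0$ \cite[Proposition 5, Remark 6, Lemma 7]{Dew}. Second, the closest solution of the new equation is found from a system of constrained critical point equations. This takes a smooth frame for the tangent spaces of the solution sets, the covariant derivative of the Riemannian logarithm, and a compactness argument \cite[Lemma 3.6, Theorem 3.2]{DV}. Third, the resulting pseudoinverse formula is translated from $\widetilde F$ back to $F$ \cite[Theorem 8]{Dew}.

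An example suggests a more direct route. Take the system
\[
y_1 = z_1+z_2, \qquad y_2 = x(1+z_1+z_2),
\]
with the origin as the reference solution. Its solutions are parametrised by $x$, $u:=y_1$, and $v:=z_1-z_2$. The output $y=(u,\,x(1+u))$ does not involve $v$. Hence, we only need to minimise $u^2+x^2(1+u)^2$ over $u$. The minimiser $u=-x^2/(1+x^2)$ is smooth and has derivative zero at $x=0$. We will see that the general case works in the same way.

\subsection{Contributions}

We consider the same class of problems as \cite[Definition 1]{Dew}.

\begin{definition}
\label{def: CREP}
Let $F\colon \X\times\Y\times\Z\to\W$ be a smooth map of manifolds and let $c$ be one of its values. The equation $F(x,y,z)=c$ is a \emph{constant-rank elimination problem (CREP)} if there are integers $r$ and $k$ such that, at every point,
\[
\rank DF=\rank\pd{F}{(y,z)}=r
\qquad\text{and}\qquad
\rank\pd{F}{z}=k.
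\]
\end{definition}

Our contribution is a simpler proof of the main theorem of \cite{Dew}, which appears there as Theorem 2 and, in its complete form, as Theorem 8.

\begin{theorem}
\label{thm: main}
Let $(x_0,y_0,z_0)$ solve a CREP $F(x,y,z)=c$ and let $\Y$ be Riemannian with distance $d_\Y$. For every sufficiently small neighbourhood $\widehat\Z$ of $z_0$, there is an open neighbourhood $\widehat\X$ of $x_0$ such that, for all $x\in\widehat\X$, the function $d_\Y(y_0,\cdot)$ has exactly one minimiser $H(x)$ on
\[
S(x):=\{y\in\Y \mid F(x,y,z)=c \text{ for some } z\in\widehat\Z\}.
\]
The \emph{canonical solution map} $H\colon\widehat\X\to\Y$ is smooth and its germ at $x_0$ does not depend on $\widehat\Z$. Moreover, $DH(x_0)$ is the only linear map $L\colon\tspace_{x_0}\X\to\tspace_{y_0}\Y$ with
\begin{equation}
\label{eq: DH}
\begin{cases}
(\dot x,L\dot x)\in D\pi_{\X\times\Y}[\ker DF] \quad\text{for all } \dot x\in\tspace_{x_0}\X,\\[2pt]
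\spn L\perp D\pi_\Y\left[\ker\pd{F}{(y,z)}\right],
\end{cases}
\end{equation}
where the derivatives are taken at $(x_0,y_0,z_0)$.
\end{theorem}

The statement in \cite{Dew} asks for one suitable $\widehat\Z$. Our argument handles all small ones at no extra cost.

The idea is to build coordinates from the subspace in the second line of \eqref{eq: DH}. In these coordinates, eliminating $z$ amounts to comparing two dimensions, and the squared distance splits by Pythagoras' theorem. Convexity then gives the minimiser, and \eqref{eq: DH} can be read off. We need no projected manifold, auxiliary equation, moving frame, covariant differentiation, or pseudoinverse. No result of \cite{Dew} or \cite{DV} is used. In particular, the case without latent variables is proved along the way, by taking $\Z$ to be a point.

The individual techniques are classical. Completing a map to a local diffeomorphism and then comparing ranks is how the rank theorem is usually proved \cite[Theorem 4.12]{LeeSM}. Graphs over a tangent space are a standard tool for nearest-point problems; see e.g.\ \cite{LS}. Applying the implicit function theorem to optimality conditions is the basis of sensitivity analysis in optimisation \cite{Fiacco}. The proof in \cite{DV} does this too, and it also uses normal coordinates and the fact that the distance vanishes at the reference solution. What we add is a choice of coordinates that serves the elimination and the minimisation at once.

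\subsection{Outline}

Section \ref{sec: construction} contains the change of variables, the proof of Theorem \ref{thm: main}, and its consequence for condition numbers. Section \ref{sec: computation} extracts a square linear system for $DH(x_0)$ from the proof. We conclude in Section \ref{sec: conclusion}.

\subsection{Notation}

Manifolds are finite-dimensional and have no boundary, and smooth means $C^\infty$. Points in different components of a Riemannian manifold are at infinite distance. We write $\tspace_p\mathcal M$ for a tangent space, $\dot p$ for a vector in it, and $\pi_{\mathcal M}$ for the projection of a product onto its factor $\mathcal M$. The image of a linear map $A$ is $\spn A$ and its adjoint is $A^T$. The partial derivatives of $F$ at $(x_0,y_0,z_0)$ are $J_x$, $J_y$, and $J_z$.

\section{Construction of the canonical solution map}
\label{sec: construction}

We prove Theorem \ref{thm: main} by parametrising the solutions in Section \ref{sec: coordinates} and minimising over the parameters in Section \ref{sec: proofs}.

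Choose charts in which $x_0$, $y_0$, $z_0$, and $c$ are all $0$, and identify points with their coordinates. On $\Y$, take normal coordinates on a geodesic ball of radius $\rho>0$. The other charts are arbitrary. We use three standard properties of normal coordinates \cite[Proposition 5.24, Corollaries 6.12 and 6.13]{LeeRM}: the metric at $y_0$ is the Euclidean inner product, the domain of the chart is $\{y\in\Y\mid d_\Y(y_0,y)<\rho\}$, and on this domain
\begin{equation}
\label{eq: normal}
d_\Y(y_0,y)=\norm{y}.
\end{equation}

\subsection{Adapted coordinates for CREPs}
\label{sec: coordinates}

Let $P$, $Q$, and $R$ be the orthogonal projections onto
\[
K:=\{\dot y\mid J_y\dot y+J_z\dot z=0\text{ for some }\dot z\},
\qquad N:=\ker J_z,
\qquad V:=\spn DF(0),
\]
respectively. Note that $K$ is the subspace in the second line of \eqref{eq: DH}. Near the origin, define
\[
\Phi(x,y,z):=\bigl(x,\;Py,\;Qz,\;RF(x,y,z)\bigr)=:(x,u,v,w),
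\]
which takes values in $\mathbb R^{\dim\X}\times K\times N\times V$.

\begin{lemma}
\label{lemma: chart}
The map $\Phi$ is a diffeomorphism from an open neighbourhood $\cU$ of $0$ onto a product of four open balls centred at $0$. In the coordinates $(x,u,v,w)$ on $\cU$, the equation $F=0$ is equivalent to $w=0$, and $y$ does not depend on $v$.
\end{lemma}

\begin{proof}
Suppose that $D\Phi(0)[\dot x,\dot y,\dot z]=0$. Then $\dot x=0$, and $J_y\dot y+J_z\dot z=0$ because $R$ is the identity on $V$. Thus $\dot y\in K$, so that $\dot y=P\dot y=0$. In turn, $\dot z\in N$, so that $\dot z=Q\dot z=0$. Hence, $D\Phi(0)$ is injective. The map $(\dot y,\dot z)\mapsto\dot y$ takes $\ker[J_y\;\;J_z]$ onto $K$ with kernel $\{0\}\times N$, which gives
\begin{equation}
\label{eq: count}
\dim K+\dim N=\dim\Y+\dim\Z-r.
\end{equation}
Since $\dim V=r$, the domain and codomain of $D\Phi(0)$ have the same dimension. The first claim now follows from the inverse function theorem.

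At every point of $\cU$, the definition of $\Phi$ gives the inclusions
\[
\ker DF\subseteq\ker Dw
\qquad\text{and}\qquad
\{0\}\times\{0\}\times\ker\pd{F}{z}\subseteq\ker D(x,u,w).
\]
As $\Phi$ is a chart and the ranks are constant, both spaces in the first inclusion have codimension $r$, and both spaces in the second have dimension $\dim\Z-k=\dim N$. So both inclusions are equalities.

The first equality says that $DF$ vanishes along the coordinate directions of $x$, $u$, and $v$. Since balls are connected, $F$ is a function of $w$ alone, and so $w=0$ implies $F=F(0)=0$. The converse holds because $w=RF$. The second equality says that the coordinate directions of $v$ have $\dot y=0$, so that $y$ does not depend on $v$.
\end{proof}

The lemma remains true if we shrink the balls, and $\cU$ with them.

\subsection{Proofs of the main results}
\label{sec: proofs}

\begin{proof}[Proof of Theorem \ref{thm: main}]
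Since $u=Py$, we can write
\[
\Phi^{-1}(x,u,0,0)=\bigl(x,\;u+g(x,u),\;\zeta(x,u)\bigr),
\]
where $g$ and $\zeta$ are smooth and vanish at the origin, and $g$ takes values in $K^\perp$. By Lemma \ref{lemma: chart}, all these points solve $F=0$, and every solution $(x,y,z)\in\cU$ satisfies $y=u+g(x,u)$ with $u=Py$.

\smallskip
\emph{Minimising over $u$.}
Differentiating $F(0,u+g(0,u),\zeta(0,u))=0$ at $u=0$ shows that $\dot u+\pd{g}{u}(0,0)\dot u\in K$ for all $\dot u\in K$. Since $g$ takes values in $K^\perp$, this forces $\pd{g}{u}(0,0)=0$. Consider
\[
f(x,u):=\tfrac12\norm{u+g(x,u)}^2=\tfrac12\norm{u}^2+\tfrac12\norm{g(x,u)}^2.
\]
As both $g$ and $\pd{g}{u}$ vanish at the origin,
\begin{equation}
\label{eq: gradient}
\nabla_uf(x,u)=u+\Bigl(\pd{g}{u}\Bigr)^Tg=u+O\bigl(\norm{x}^2+\norm{u}^2\bigr).
\end{equation}
In particular, the Hessian of $f$ with respect to $u$ is the identity at the origin. Shrink the balls so that it is positive definite throughout. By \eqref{eq: gradient} and the implicit function theorem, there is a smooth map $u_\star$, defined near $x=0$, with
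\[
\nabla_uf(x,u_\star(x))=0,\qquad u_\star(0)=0,\qquad Du_\star(0)=0.
\]
Since $f(x,\cdot)$ is strictly convex on its ball, $u_\star(x)$ is its only minimiser there. Define smooth maps $H$ and $h$ by
\[
(x,H(x),h(x)):=\Phi^{-1}(x,u_\star(x),0,0).
\]
They vanish at $x=0$ and satisfy $F(x,H(x),h(x))=0$.

\smallskip
\emph{Minimality on $S(x)$.}
Fix $0<\varepsilon<\rho$ such that $\cU$ contains all points with $\norm{x},\norm{y},\norm{z}<\varepsilon$. Let $\widehat\Z\subseteq\{\norm{z}<\varepsilon\}$ be any neighbourhood of $z_0$. By continuity, $x_0$ has an open neighbourhood $\widehat\X$ on which $\norm{x}<\varepsilon$, $\norm{H(x)}<\varepsilon$, and $h(x)\in\widehat\Z$. For $x\in\widehat\X$, we then have $H(x)\in S(x)$.

Suppose that $y\in S(x)$ satisfies $d_\Y(y_0,y)\le d_\Y(y_0,H(x))$, and pick $z\in\widehat\Z$ with $F(x,y,z)=c$. Then $y$ lies in the normal chart and $\norm{y}\le\norm{H(x)}<\varepsilon$ by \eqref{eq: normal}. Hence $(x,y,z)\in\cU$, so that $y=u+g(x,u)$ for some $u$ with $f(x,u)\le f(x,u_\star(x))$. This implies $u=u_\star(x)$ and $y=H(x)$. Thus, $H(x)$ is the unique minimiser on $S(x)$. Since $H$ was constructed before $\widehat\Z$ was chosen, its germ does not depend on $\widehat\Z$.

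\smallskip
\emph{The derivative.}
Differentiating $F(x,H(x),h(x))=0$ gives the first line of \eqref{eq: DH} for $L=DH(0)$. Differentiating $PH(x)=u_\star(x)$ gives $P\,DH(0)=0$, which is the second line. If $L$ and $L'$ both satisfy \eqref{eq: DH}, then $(L-L')\dot x$ lies in $K$ by the first line and in $K^\perp$ by the second. Therefore, $L=L'$.
\end{proof}

\begin{remark}
In the proof in \cite{Dew}, the set $\widehat\Z$ is the projection onto $\Z$ of an open subset of $F^{-1}(c)$. Such a set need not be a neighbourhood of $z_0$: for the CREP $(y-x,z)=(0,0)$ on $\mathbb R^3$, it is $\{0\}$. The second step above settles this small point as well.
\end{remark}

\begin{remark}
The constant rank of $\pd{F}{z}$ was used only for the second inclusion in the proof of Lemma \ref{lemma: chart}, but it cannot be dropped. The equation $y-x-z^2=0$ on $\mathbb R^3$ satisfies the other rank conditions. With the origin as the reference solution, it has $H(x)=\max\{x,0\}$ for small $x$.
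\end{remark}

If $\X$ is Riemannian too, the \emph{condition number} $\kappa_{x\mapsto y}$ of \cite{Dew} is that of $H$ at $x_0$, which is $\norm{DH(x_0)}$ by \cite{Rice}. If $\Z$ also has a metric, $\kappa_{x\mapsto(y,z)}$ is defined likewise for the CREP whose output space is the Riemannian product $\Y\times\Z$ and whose latent space is a point. We recover the comparison in \cite[Proposition 4]{Dew}.

\begin{corollary}
At any solution of a CREP in which $\X$, $\Y$, and $\Z$ are Riemannian, $\kappa_{x\mapsto y}\le\kappa_{x\mapsto(y,z)}$.
\end{corollary}

\begin{proof}
Let $\overline H$ be the canonical solution map for the output $(y,z)$ and write $D\overline H(x_0)\dot x=(\dot y,\dot z)$. By \eqref{eq: DH} for $\overline H$, we have $(\dot x,\dot y,\dot z)\in\ker DF$. By \eqref{eq: DH} for $H$, it follows that $\dot y-DH(x_0)\dot x\in K$, while $DH(x_0)\dot x\perp K$. Hence, $\norm{DH(x_0)\dot x}\le\norm{\dot y}\le\norm{D\overline H(x_0)\dot x}$.
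\end{proof}

\section{Computation of the derivative}
\label{sec: computation}

The linear system for $DH(x_0)$ in \cite[Proposition 10]{Dew} can have more equations than unknowns \cite[Remark 11]{Dew}. If we keep the latent variable among the unknowns, the Jacobian of $\Phi$ provides a square system.

\begin{proposition}
Under the assumptions of Theorem \ref{thm: main} and in the charts of Section \ref{sec: construction}, let the columns of $B_V$, $B_K$, and $B_N$ be bases of $V$, $K$, and $N$. Then the system
\[
\begin{bmatrix}
B_V^TJ_y & B_V^TJ_z\\
B_K^T & 0\\
0 & B_N^T
\end{bmatrix}
\begin{bmatrix}\dot y\\ \dot z\end{bmatrix}
=
\begin{bmatrix}-B_V^TJ_x\dot x\\ 0\\ 0\end{bmatrix}
\]
is square and nonsingular, and its solution has $\dot y=DH(x_0)\dot x$.
\end{proposition}

\begin{proof}
The matrix is square by \eqref{eq: count}. A vector $(\dot y,\dot z)$ in its kernel satisfies $D\Phi(0)[0,\dot y,\dot z]=0$ and is therefore zero. Differentiating $F(x,H(x),h(x))=0$, $PH(x)=u_\star(x)$, and $Qh(x)=0$ at $x=0$ shows that $(DH(0)\dot x,Dh(0)\dot x)$ is a solution.
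\end{proof}

\section{Conclusion}
\label{sec: conclusion}

Near a reference solution, the solutions of a CREP are parametrised by the input $x$, a coordinate $u$ that moves the output, and a coordinate $v$ that moves only the latent variable. Dewaele's theorem then comes down to \eqref{eq: gradient}: to first order, the gradient of half the squared distance with respect to $u$ is $u$ itself. This explains why the closest output is unique, why it is smooth in $x$, and why it initially moves orthogonally to the feasible outputs of the unperturbed problem.

\end{document}
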